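# A two-dimensional devil's staircase in networks of three inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catsigeras, Rovella and Budelli modeled inhibitory networks by piecewise contractions and proved that such maps are generically periodic. We study the exceptions in an analytic family that satisfies their hypotheses: Mirollo–Strogatz neurons with equal synapses, contraction rate at most $1/5$, and free periods within a factor $5/4$ of each other.

For three neurons, the proportions in which the neurons fire exist and do not depend on the orbit. They are a continuous function of the periods, locally constant off a closed null set, and this function takes every value in the triangle of probability vectors. A periodic orbit exists exactly when the value is rational. The number three is sharp: for every $n\ge4$ the proportions can depend on the orbit. Finally, every Arnoux–Rauzy subshift on $n$ letters is the set of asymptotic spike trains of a network of $n$ neurons in the family.

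MSC 2020: 37N25, 37B10, 37E45, 92B20

## 1. Introduction

We consider $n$ integrate-and-fire pacemakers coupled by instantaneous inhibition. When a potential reaches the threshold it is reset, and all the other potentials jump down. The *spike train* of an orbit lists the neurons in the order in which they fire. Its *firing proportions* are the limiting frequencies of the neurons in that list.

In [5] the Poincaré map of such a network is shown to be a piecewise contraction with the separation property, and generic maps of this kind are shown to have finitely many persistent limit cycles. The authors ask whether regularity forces periodicity, and argue that the remaining systems would not be observed. Generic periodicity has since been proved for wider classes of maps [12], and for almost every parameter in multidimensional families [9, 10]. These theorems do not describe the exceptional systems.

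The exceptions are well understood in dimension one, which is the case of two neurons. A contracted rotation has a rotation number, and this number is a devil's staircase in the parameter [3, 13, 15]; see [11] for maps with three intervals. Interval contractions can also have Cantor attractors of higher complexity [6, 17]. Their products with a linear contraction already answer the regularity question for abstract maps, but they say nothing about networks. We know of no earlier staircase with two independent frequency ratios for a piecewise contraction that is not a product.

We work with the strongly dissipative networks of Definition 2.1, in which only the free periods of the neurons vary. The main result is Theorem 4.1:

*For three neurons, all orbits have the same firing proportions. These depend continuously on the periods, are locally constant almost everywhere, and take every possible value. They are rational if and only if there is a periodic orbit.*

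It puts the following limit on any strengthening of generic periodicity:

*In this family, every continuous path between two three-neuron networks with different firing proportions contains uncountably many networks with no periodic orbit.*

In Section 5 we turn to larger networks of the same family:

*For every $n\ge4$, limit cycles with different firing proportions coexist on an open set of parameters. For every $n\ge3$, all Arnoux–Rauzy subshifts occur, and the $n$ proportions can be rationally independent.*

The usual proof for two neurons relies on the order of the circle. We replace it by two forbidden patterns of spikes, which force a renormalization. The renormalization first follows the Arnoux–Rauzy algorithm [1]. If that algorithm stops, then either two letters alternate, or one further substitution leads to Cassaigne's algorithm [4], which continues forever.

Both families of substitutions, and their convergence, are known. Lexicographic properties of Arnoux–Rauzy words, related to the one used in Section 5, appear in [14]. The new point is that the network itself carries out these algorithms.

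## 2. The mathematical model of the network

**Definition 2.1 (The networks).** Fix $0<H<1/4$ and $b>0$ such that
$$\lambda=e^{-bH}\le 1/5 .$$
Put $\varepsilon=\lambda-e^{-b}$, so that $0<\varepsilon<\lambda$. A network is a parameter $\tau\in\Omega_n=[1,5/4]^n$. Between spikes, the potentials $V_i\in[-1,1]$ obey
$$\frac{dV_i}{dt}=\gamma_i(V_i)=\frac{e^{b(1-V_i)}}{b\,\tau_i}.$$
When $V_i$ reaches $1$, it is reset to $0$ and every other $V_j$ becomes $\max\{-1,V_j-H\}$. As in [5], if several neurons reach $1$ together, any one of them may fire, and the others are inhibited.

These are the logarithmic oscillators of Mirollo and Strogatz [16]. The free period of neuron $i$ is $(1-e^{-b})\tau_i$.

**2.2. The hypotheses of [5].** We have $\gamma_i>0$ and $\gamma_i'=-b\gamma_i<0$, and the graph is complete. Put $\mu=\min_i\min_{[1/4,3/4]}|\gamma_i'|$. The remaining hypotheses are
$$\max H_{ij}<\frac14,\qquad \max_{i,j}|\gamma_i(\tfrac34)-\gamma_j(\tfrac34)|<\frac\mu4,\qquad \frac{\max H_{ij}}{\min H_{ij}}-1<\frac{\mu}{4\max_i\gamma_i(\frac34)} .$$
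The first and third hold because $H_{ij}=H$. The left side of the second is at most $\frac14\min_i\gamma_i(\frac34)=\mu/(4b)$, and $b>1$.

**2.3. The Poincaré map.** The variable $y_j=e^{b(V_j-1)}$ grows with constant speed $1/\tau_j$, and inhibition multiplies it by $\lambda$. After any spike, all $y_j\le\lambda$. The next interval therefore lasts at least $4/5$, and during it each $y_j$ gains at least $16/25>\lambda$. So the floor $-1$ plays no role after the first spike.

Let $s_j=\tau_j(1-y_j)$ be the time that neuron $j$ needs to reach the threshold. The next neuron $i$ to fire minimizes $s_i$, and the state after its spike is
$$s'=f_i(s)-\lambda s_i\mathbf 1,\qquad f_i(x)=\lambda x+(1-\lambda)\tau+\varepsilon\tau_ie_i, \tag{1}$$
where $\mathbf 1=(1,\dots,1)$. Adding a multiple of $\mathbf 1$ does not change which coordinate is least. Hence spike trains are generated by the rule: *fire a neuron $i$ that minimizes $x_i$, and replace $x$ by $f_i(x)$.*

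**Definition 2.4.** A *subshift* is a nonempty, closed, shift-invariant set of bi-infinite words. Its *factors* are the finite blocks of its words. It has *frequency vector* $r$ if the letter frequencies of its factors tend uniformly to $r$ as their length grows.

A *past* is a left-infinite word $u=\cdots u_2u_1u_0$, with most recent letter $u_0$. Put
$$S_j(u)=\sum_{k:\,u_k=j}\lambda^k,\qquad x_j(u)=\tau_j\bigl(1+\varepsilon S_j(u)\bigr).$$
Then $0\le\varepsilon S_j<1/4$ and $x(ui)=f_i(x(u))$. Let $X_\tau$ be the set of bi-infinite words $w$ such that, for every $t$, the letter $w_t$ minimizes $j\mapsto x_j(\cdots w_{t-2}w_{t-1})$.

**Lemma 2.5.**

a) *$X_\tau$ is a subshift. For each $m$, all sufficiently late blocks of length $m$ of any spike train are factors of $X_\tau$.*

b) *Every $w\in X_\tau$ is the spike train of an orbit, which is periodic if $w$ is.*

c) *For each $m$, the factors of length $m$ of $X_{\tau'}$ are factors of $X_\tau$ when $\tau'$ is close enough to $\tau$.*

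d) *If $\tau_i=1$ and $\tau_j=5/4$, then $j$ does not occur in $X_\tau$.*

*Proof.* Along a spike train, $x$ is within $O(\lambda^m)$ of $x(u)$ for any past $u$ ending with the last $m$ letters. So every limit of shifts of the train lies in $X_\tau$. The defining condition is also closed in $(\tau,w)$. Compactness now gives a) and c).

For b), let $x^t=x(\cdots w_{t-2}w_{t-1})$ and $s^t=x^t-\lambda(\min x^{t-1})\mathbf 1$. This sequence satisfies (1), and $s^t$ gives potential $0$ to neuron $w_{t-1}$. For the other neurons,
$$y_j=\lambda\Bigl(1-\frac{x_j^{t-1}-\min x^{t-1}}{\tau_j}\Bigr)\in[\lambda^2,\lambda],$$
because the fraction lies in $[0,\frac54-\frac45]$. So every $s^t$ is a state of the network.

For d), note that $x_i(u)<5/4\le x_j(u)$ for every $u$. $\square$

For $i\ne j$, the *$(i,j)$-signs* of a past are obtained from $u_0,u_1,\dots$ by writing $+$ for $i$, $-$ for $j$, and $0$ for any other letter.

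**Lemma 2.6.** *If the $(i,j)$-signs of $u$ are lexicographically larger than those of $v$, then $(x_i-x_j)(u)>(x_i-x_j)(v)$.*

*Proof.* The difference is $\varepsilon\sum_k\lambda^k(\theta(u_k)-\theta(v_k))$, where $\theta(i)=\tau_i$, $\theta(j)=-\tau_j$, and $\theta=0$ on other letters. The first nonzero coefficient is at least $1$. The later ones are at least $-5/2$, and $\frac52\cdot\frac{\lambda}{1-\lambda}\le\frac58$. $\square$

**Theorem 2.7 (Forbidden patterns).** *For $n=3$, the subshift $X_\tau$ has the following properties, for every finite word $w$, including the empty word.*

**(P1)** *If $p\ne a$ and $q\ne a$, then $awa$ and $pwq$ are not both factors.*

**(P2)** *If $p_k\ne k$ for $k=1,2,3$, then the six words $p_k\,k\,w\,j$ with $j\ne k$ are not all factors.*

*Proof.* (P1) Suppose that a past $u$ ending in $aw$ is followed by $a$, and a past $v$ ending in $pw$ is followed by $q$. Then $(x_a-x_q)(u)\le0\le(x_a-x_q)(v)$, which contradicts Lemma 2.6.

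(P2) Take indices modulo $3$. For pasts $u^k$ ending in $p_kkw$, consider
$$\Sigma=\sum_{k=1}^3(x_{k+1}-x_{k-1})(u^k)=\varepsilon\sum_{m\ge0}\lambda^m\,C(u^1_m,u^2_m,u^3_m).$$
Here $C(z_1,z_2,z_3)=\sum_k\theta_k(z_k)$, with $\theta_k(k\pm1)=\pm\tau_{k\pm1}$ and $\theta_k(k)=0$.

We have $C(z,z,z)=0$ and $C(1,2,3)=0$, so the first $|w|+1$ coefficients vanish. The next one is $C(p_1,p_2,p_3)$. Either its three terms have the same sign, or two of them cancel exactly. In both cases its absolute value is at least $1$.

Always $|C|\le15/4$, and $\frac{15}4\cdot\frac\lambda{1-\lambda}\le\frac{15}{16}$. Thus $\Sigma$ is nonzero, and its sign does not depend on the choice of the $u^k$.

Suppose all six words were factors. Choosing each $u^k$ to be followed by $k+1$ would give $\Sigma\le0$. Choosing each to be followed by $k-1$ would give $\Sigma\ge0$. This is a contradiction. $\square$

## 3. The abstract symbolic system

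In this section the alphabet is $\{1,2,3\}$, and we use only (P1) and (P2).

**Theorem 3.1.** *A subshift satisfying (P1) and (P2) has a frequency vector. If this vector is rational, the subshift contains a periodic word.*

We prove it through four lemmas.

For a substitution $\sigma$, we write $X=\sigma(X')$ if $X'=\{w:\sigma(w)\in X\}$ and every word of $X$ is a shift of some $\sigma(w)$. Then $X'$ is a subshift.

The Arnoux–Rauzy substitutions are
$$\psi_a(a)=a,\qquad \psi_a(j)=ja\quad(j\ne a).$$
We also use the following four substitutions, given by the images of $1,2,3$. The last two are Cassaigne's.
$$\chi_1=(231,\,2131,\,31),\quad \chi_2=(12,\,1312,\,312),\quad c_1=(1,\,13,\,2),\quad c_2=(2,\,13,\,3).$$

**Lemma 3.2.** *If $X$ satisfies (P1) and (P2), then one of the following holds.*

i) *$X=\psi_a(X')$ for some $a$, and $X'$ satisfies (P1) and (P2).*

ii) *After renaming the letters, $33$ is not a factor, and $1$ and $2$ alternate when the $3$'s are erased.*

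iii) *After renaming the letters, $X=\chi_1(X')$ or $X=\chi_2(X')$.*

*Proof.* Suppose first that, for some $a$, every letter other than $a$ is always followed by $a$. Cutting after each $a$ gives $X=\psi_a(X')$. Each block $\psi_a(j)$ begins with $j$ and ends with $a$. So, with $W=a\,\psi_a(w)$,
$$pwq\text{ occurs in }X'\quad\Longrightarrow\quad pWq\text{ occurs in }X. \tag{2}$$
Thus $X'$ inherits (P1).

Likewise, a factor $p_kkwj$ of $X'$ gives the factor $akWj$ of $X$ if $k\ne a$, and the factor $p_aaWj$ if $k=a$. In both cases the first letter differs from $k$ and does not depend on $j$. So $X'$ inherits (P2), and i) holds.

Suppose now that there is no such $a$. Then no square $aa$ is a factor, since otherwise (P1) would put an $a$ in every factor of length two.

Call a factor $pkp$ a *turn at $k$*. By (P1) there is at most one turn at each letter. If some letter has no turn, the other two alternate and ii) holds.

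Otherwise, let $p_kkp_k$ be the three turns. By (P2) with $w$ empty, there is a $k$ such that $p_kk$ is always followed by $p_k$. Rename the letters so that $k=3$ and $p_k=1$. Then none of $132$, $232$, $332$ is a factor, so $3$ is always followed by $1$. Moreover, one of $212$ and $313$ is not a factor.

If $212$ is absent, then $31$ occurs with bounded gaps, and each occurrence is followed by $231$, $2131$ or $31$. So $X=\chi_1(X')$.

If $313$ is absent, then $12$ occurs with bounded gaps, and each occurrence is followed by $12$, $1312$ or $312$. So $X=\chi_2(X')$. $\square$

**Lemma 3.3.** *In case iii), there are subshifts $X_0=X',X_1,X_2,\dots$ with $X_{m-1}=\sigma_m(X_m)$ and $\sigma_m\in\{c_1,c_2\}$ for every $m\ge1$.*

*Proof.* Let $[pqr]$ be the order on pasts that compares them at their most recent disagreement, using $p<q<r$. For a given subshift, write "$i\lhd j$ in $[pqr]$" if every past that can be followed by $i$ is less than or equal to every past that can be followed by $j$. This is equivalent to $j\lhd i$ in $[rqp]$.

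Property (P1) implies
$$i\lhd j\ \text{ in }[jki]\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}. \tag{3}$$
Indeed, a failure gives factors $pwi$ and $qwj$ with $p\ne q$, and with $p=i$ or $q=j$.

We show that all the $X_m$ can be chosen to satisfy
$$3\lhd1\text{ and }3\lhd 2\text{ in }[123],\qquad 1\lhd2\text{ in }[231]. \tag{Q}$$

Under (Q), there cannot be both a factor $p3$ with $p\ne1$ and a factor $1j$ with $j\ne3$. So either every $3$ is preceded by $1$, or every $1$ is followed by $3$. The subshift is an image under $c_1$ in the first case, and under $c_2$ in the second. It remains to prove that (3) gives (Q) through $\chi_1$ and $\chi_2$, and that (Q) gives (Q) through $c_1$ and $c_2$.

Say that $\sigma$ *carries* an order $A$ to an order $B$ if $u<_Av$ implies $\sigma(u)<_B\sigma(v)$. It suffices to test this on pasts with different last letters. The endings in the second column below therefore prove the last two columns.

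| $\sigma$ | endings of $\sigma(\cdots1)$; $\sigma(\cdots2)$; $\sigma(\cdots3)$ | carries $[123]$ to | carries $[231]$ to |
|---|---|---|---|
| $\chi_1$ | $231$; $2131$; $3131$ | $[213]$ | $[123]$ |
| $\chi_2$ | $212$; $1312$; $2312$ | $[123]$ | $[312]$ |
| $c_1$ | $1$; $3$; $2$ | $[132]$ | $[321]$ |
| $c_2$ | $2$; $13$; $23$ or $33$ | $[123]$ | $[132]$ |

Suppose that $\sigma$ carries $A$ to $B$, and that $i\lhd j$ in $A$ fails in the preimage subshift. Then some $u>_Av$ are followed by $i$ and $j$ respectively. Suppose the images of these continuations begin with $zi'$ and $zj'$, where $i'\ne j'$. Then $\sigma(u)z>_B\sigma(v)z$, so $i'\lhd j'$ in $B$ fails in the image.

Hence (Q) holds in the preimage provided that the image satisfies these relations:

| $\sigma$ | for $3\lhd1$ and $3\lhd2$ | for $1\lhd2$ |
|---|---|---|
| $\chi_1$ | $3\lhd2$ in $[213]$ | $3\lhd1$ in $[123]$ |
| $\chi_2$ | $3\lhd1$ in $[123]$ | $2\lhd3$ in $[312]$ |
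| $c_1$ | $2\lhd1$ in $[132]$ | $1\lhd3$ and $2\lhd3$ in $[321]$ |
| $c_2$ | $3\lhd2$ and $3\lhd1$ in $[123]$ | $2\lhd1$ in $[132]$ |

For $c_1$ we used that the block after $c_1(1)$ begins with $1$ or $2$. The first two rows are instances of (3). The last two are relations of (Q), or their reversed forms. $\square$

We next compare frequencies. Let $X=\sigma(X')$, and let $M$ be the matrix whose columns count the letters of $\sigma(1),\sigma(2),\sigma(3)$. Up to a bounded prefix and suffix, every factor of $X$ is the image of a factor of $X'$. So every limit of frequencies of long factors of $X$ has the form
$$Mr'/|Mr'|, \tag{4}$$
where $r'$ is such a limit for $X'$, and $|\cdot|$ is the sum of the coordinates. All our matrices have determinant $\pm1$. In particular, the conclusion of Theorem 3.1 passes from $X'$ to $X$.

**Lemma 3.4.** *Let $X_{m-1}=\sigma_m(X_m)$ for all $m\ge1$, where either all $\sigma_m\in\{\psi_1,\psi_2,\psi_3\}$ or all $\sigma_m\in\{c_1,c_2\}$. Then $X_0$ satisfies the conclusion of Theorem 3.1.*

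*Proof.* The convergence is known; see [4, Proposition 4.4] for $c_1,c_2$. We include a short argument.

Let $v_1,v_2,v_3$ be the columns of the matrix of $\sigma_1\cdots\sigma_m$, let $\ell_i=|v_i|$, and let $T_m$ be the triangle with vertices $v_i/\ell_i$. These triangles are nested. By (4), a frequency vector exists if they shrink to a point.

Suppose that three later columns each equal $z$ plus a nonnegative combination of the $v_i$, where $z$ is also such a combination. Suppose too that each has sum at most $K|z|$. Then their triangle lies in a homothetic copy of $T_m$ of ratio $1-1/K$.

The substitution $\psi_a$ adds $v_a$ to the other two columns. It preserves the triangle inequalities among the $\ell_i$, and makes $\ell_a$ the least. If the next step is $\psi_j$ with $j\ne a$, then all $\ell_i\le2\ell_j$ before that step, and we can take $z=v_j$ and $K=3$. So the triangles shrink to a point if the letter changes infinitely often. If the letter is eventually $a$, they shrink to $v_a/\ell_a$.

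The substitutions $c_1$ and $c_2$ replace the columns by $(v_1,v_1+v_3,v_2)$ and $(v_2,v_1+v_3,v_3)$ respectively. Both preserve the inequalities $\ell_1,\ell_3\le\ell_2\le\ell_1+\ell_3$. The steps $c_1c_2$ give
$$(v_1+v_3,\ v_1+v_2,\ v_2),$$
with all three sums in $[\ell_2,2\ell_2]$. After two more steps we can take $K=4$, with $z=v_1+v_3$ if those steps are $c_1c_1$, and $z=v_2$ otherwise. This settles every sequence that is not eventually constant. Finally, $c_1^2$ and $c_2^2$ act on the columns as $\psi_1$ and $\psi_3$ do.

Thus every $X_m$ has a frequency vector. Suppose that of $X_0$ is rational. By (4), the frequency vectors are proportional to nonnegative integer vectors $z^m$ with $z^{m-1}=M_mz^m$, where $M_m$ is the matrix of $\sigma_m$. The sums $|z^m|$ do not increase, so they are eventually constant. From then on, $z^m_i=0$ whenever $\sigma_m(i)$ has two letters.

For the $\psi_a$, this leaves a single nonzero coordinate. For $c_1$ and $c_2$, the two equations $z^m_2=z^{m-1}_2=0$ do the same. So some letter has frequency $1$ in $X_m$. Then $X_m$ contains a constant word, whose image in $X_0$ is periodic. $\square$

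**Lemma 3.5.** *In case ii) of Lemma 3.2, $X$ satisfies the conclusion of Theorem 3.1.*

*Proof.* The *phase* of $w\in X$ at time $t$ is its first letter other than $3$ at a position $\ge t$. It changes from $t$ to $t+1$ exactly when $w_t\ne3$.

Given $w,w'\in X$, let $D$ be an integer function with
$$D(t+1)-D(t)=1_{\{w_t=3\}}-1_{\{w'_t=3\}}.$$
The two phases agree exactly when $D(t)$ has a certain parity. Let $d$ be any integer of that parity.

We claim that $D$ cannot take both values $d-1$ and $d+1$. Otherwise it passes from one to the other through a stretch where it equals $d$. On that stretch the phases agree and the $3$'s coincide, so both words read the same block $v$. Adding the letters at the two ends gives factors $3v3$ and $pvq$ with $p,q\ne3$. This contradicts (P1).

So $D$ takes at most three values, and the numbers of $3$'s in two factors of equal length differ by at most $2$. The maximal number is subadditive in the length, so $3$ has a uniform frequency. The letters $1$ and $2$ share the remainder equally.

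Suppose that the frequency of $3$ is $h/l$, with $h$ and $l$ even integers. Take $w'$ in a minimal subshift of $X$, and let $w_t=w'_{t+l}$. We may take $D(t)$ to be the number of $3$'s in $w'_t\cdots w'_{t+l-1}$. The phases agree when $D(t)$ is even, so $D-h$ does not change sign. Its mean is zero, and uniform recurrence then forces $D\equiv h$. So the $3$'s and the phases of $w$ and $w'$ coincide, and $w'$ has period $l$. $\square$

*Proof of Theorem 3.1.* Apply Lemma 3.2 repeatedly. If case i) occurs forever, use Lemma 3.4. If case ii) is reached, use Lemma 3.5. If case iii) is reached, use Lemmas 3.3 and 3.4. In the last two cases, (4) carries the conclusion back through the finitely many preceding substitutions. $\square$

## 4. The firing proportions of three neurons

Let $\Delta$ be the closed triangle of probability vectors in $\mathbb R^3$.

**Theorem 4.1.** *For the networks of Definition 2.1 with $n=3$, there is a map $\rho:\Omega_3\to\Delta$ with the following properties.*

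a) *Every orbit of the network $\tau$ has firing proportions $\rho(\tau)$, whatever the initial state and the resolution of ties.*

b) *The map $\rho$ is continuous and onto.*

c) *The network $\tau$ has a periodic orbit if and only if $\rho(\tau)\in\mathbb Q^3$.*

d) *Outside a closed set of Lebesgue measure zero, $X_\tau$ is finite and locally constant in $\tau$. In particular, $\rho$ is locally constant there.*

*Proof.* By Theorems 2.7 and 3.1, $X_\tau$ has a frequency vector $\rho(\tau)$. Lemma 2.5 a) then gives a).

A periodic orbit has rational proportions. The converse follows from Theorem 3.1 and Lemma 2.5 b). This proves c).

For continuity, fix $\eta>0$. Choose $m$ such that all factors of length $m$ of $X_\tau$ have letter frequencies within $\eta$ of $\rho(\tau)$. By Lemma 2.5 c), the same is true of the factors of $X_{\tau'}$ when $\tau'$ is near $\tau$. Averaging over consecutive blocks shows that $\rho(\tau')$ is within $\eta$ of $\rho(\tau)$.

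For surjectivity, define a continuous map from $\Delta$ to $\Omega_3$ by
$$\tau_j(r)=\frac54-\frac{r_j}{4\max_ir_i}.$$
Some coordinate of $\tau(r)$ equals $1$. If $r_j=0$, then $\tau_j(r)=5/4$, so $\rho_j(\tau(r))=0$ by Lemma 2.5 d). Thus $r\mapsto\rho(\tau(r))$ maps each side of $\Delta$ into itself. It has degree one on the boundary, and is therefore onto.

For d), let $E$ be the set of $\tau$ such that $x_i(u)=x_j(u)$ for some past $u$ and some $i\ne j$. It is closed. The equality says that
$$\frac{\tau_i}{\tau_j}=\frac{1+\varepsilon S_j(u)}{1+\varepsilon S_i(u)} .$$
The possible right sides are covered by $3^m$ intervals of length $O(\lambda^m)$. Since $3\lambda<1$, the set $E$ is null.

If $\tau\notin E$, the differences $|x_i-x_j|$ are bounded below over all pasts. So the next letter is a function of a bounded number of previous letters, and this function is the same for nearby parameters. Such a recursion has only finitely many bi-infinite solutions. $\square$

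**Corollary 4.2.** *Let $N\subset\Omega_3$ be the set of networks with no periodic orbit. Every vector of $\Delta\setminus\mathbb Q^3$ is the vector of firing proportions of a network in $N$. Every continuous path in $\Omega_3$ whose ends have different proportions contains uncountably many points of $N$. The Hausdorff dimension of $N$ is at least $2$.*

*Proof.* The first assertion follows from b) and c). The image of the path under $\rho$ is connected and has more than one point, so it contains uncountably many vectors outside $\mathbb Q^3$.

Finally, take two small balls of equal radius in $\Omega_3$ with disjoint images under $\rho$. Every segment joining them meets $N$. Hence the projection of $N$ along the line of their centers contains a disc. $\square$

**Remark 4.3.** If case i) of Lemma 3.2 occurs forever, then $\rho(\tau)$ lies in the Rauzy gasket, which has area zero [2]. If case ii) is reached, $\rho(\tau)$ lies on one of countably many lines. So, for almost every $r\in\Delta$, all networks with proportions $r$ eventually follow Cassaigne's algorithm.

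## 5. Networks with more neurons

**Theorem 5.1.** *For every $n\ge4$, there is a nonempty open set of networks in $\Omega_n$ that have two attracting periodic orbits with spike trains*
$$U=(4321421321)^\infty,\qquad W=(4321321431241321)^\infty .$$
*The proportions of the first four neurons are $(3,3,2,2)/10$ on one orbit and $(5,4,4,3)/16$ on the other.*

*Proof.* Let $n=4$ first. In both words, any three consecutive letters are distinct. At a given position, let $i$ be the letter three places back, and let $j$ be the letter missing from the last three places. Inspection shows that both words continue with $j$ when $j<i$, and with $i$ when $j\ge i+2$.

The table lists all the remaining positions, where $j=i+1$. Positions are numbered from $0$, and pasts are read backwards.

| $i$ | position | $u_0u_1\cdots u_9$ | $(i,i+1)$-signs | next letter |
|---|---|---|---|---|
| 1 | $W_9$ | 3412312341 | `00+-0+-00+` | **1** |
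| 1 | $U_2$ | 3412312412 | `00+-0+-0+-` | 2 |
| 1 | $W_2$ | 3412314213 | `00+-0+0-+0` | 2 |
| 2 | $U_5$ | 4123412312 | `00+-00+-0+` | **2** |
| 2 | $U_1$ | 4123124123 | `00+-0+00+-` | 3 |
| 2 | $W_1$ | 4123142134 | `00+-00+0-0` | 3 |
| 2 | $W_8$ | 4123123412 | `00+-0+-00+` | 3 |
| 2 | $W_{13}$ | 1421341231 | `00+0-00+-0` | 3 |
| 3 | $W_4$ | 1234123142 | `00+-00+0-0` | **3** |
| 3 | $U_0$ | 1231241234 | `00+00-00+-` | 4 |
| 3 | $U_4$ | 1234123124 | `00+-00+00-` | 4 |
| 3 | $W_0$ | 1231421341 | `00+0-00+-0` | 4 |
| 3 | $W_7$ | 1231234123 | `00+00+-00+` | 4 |
| 3 | $W_{11}$ | 2134123123 | `00+-00+00+` | 4 |

For each $i$, exactly one listed past $u^i$ is followed by $i$. Its signs are strictly the smallest in its group.

Put $g(S)=\varepsilon^{-1}\log(1+\varepsilon S)$, and define
$$d_i=g(S_i(u^i))-g(S_{i+1}(u^i)),\qquad \tau_1=1,\qquad \tau_{i+1}=\tau_ie^{\varepsilon d_i}.$$
The signs of $u^i$ begin with `00+-0`, so $0.79\lambda^2\le(S_i-S_{i+1})(u^i)<\lambda^2$. Also $0.99\le g'\le1$ on $[0,\frac54\lambda^2]$. Hence $\frac34\lambda^2<d_i<\lambda^2$, and $\tau\in\Omega_4$.

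The neuron $k$ that fires minimizes
$$\varepsilon^{-1}\log x_k=g(S_k)+d_1+\dots+d_{k-1}.$$
For the two most recent letters, this is at least $g(\lambda)\ge4.8\lambda^2$. For $i$ and $j$ it is less than $4.25\lambda^2$. So only $i$ and $j$ compete, and
$$0<g(S_i)-g(S_j)\le\tfrac54\lambda^2 .$$
Therefore $j$ wins strictly if $j<i$, and $i$ wins strictly if $j\ge i+2$.

When $j=i+1$, there is a tie at $u^i$ by construction. By Lemma 2.6, $i+1$ wins strictly at the other pasts of the group. Now increase each $d_i$ slightly. Then $U,W\in X_\tau$, and every choice is strict.

For $n>4$, put $\tau_k=5/4$ for $k>4$. These neurons always lose strictly to neuron $1$. The finitely many strict inequalities persist under small changes of $\tau$. Both orbits attract, because the $f_i$ are contractions. $\square$

Now let $(a_m)$ be a sequence in which each of the letters $1,\dots,n$ occurs infinitely often. Its *Arnoux–Rauzy subshift* $Z$ consists of the bi-infinite words whose factors all occur in words $\psi_{a_1}\cdots\psi_{a_m}(j)$. It is minimal and has $(n-1)k+1$ factors of each length $k$ [1, 7]. The usual convention $j\mapsto aj$ gives conjugate substitutions and the same subshift.

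**Theorem 5.2.** *For every $n\ge3$ and every Arnoux–Rauzy subshift $Z$ on $n$ letters, there is $\tau\in\Omega_n$ with $X_\tau=Z$. This network has no periodic orbit.*

*Proof.* For fixed $m$, each word $\psi_{a_m}\cdots\psi_{a_l}(a_{l+1})$ is a suffix of the next one. These words define a past $z^m$, which ends in $a_m$ and satisfies $z^m=\psi_{a_m}(z^{m+1})$. Put
$$\tau_j=\frac{5/4}{1+\varepsilon S_j(z^1)} .$$
Then $\tau\in\Omega_n$, and all the $x_j(z^1)$ are equal.

Say that a subshift *obeys* a past $z$ if any past $u\ne z$ can be followed only by the letter that $z$ has at their most recent disagreement. By Lemma 2.6, $X_\tau$ obeys $z^1$.

Suppose that $X$ obeys $z^m$, and write $a=a_m$. Every letter other than $a$ is followed by $a$, so $X=\psi_a(X')$. Suppose that $z^{m+1}$ ends in $pw$ and a past of $X'$ ends in $qw$, with $q\ne p$. As in (2), their images end in $pW$ and $qW$. The next block therefore begins with $p$, so it is $\psi_a(p)$. Thus $X'$ obeys $z^{m+1}$.

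By induction, $X_\tau=\psi_{a_1}\cdots\psi_{a_m}(X_m)$, where each two-letter factor $v$ of $X_m$ contains $a=a_{m+1}$. Such a $v$ lies in $a\,\psi_a(j)$ for some $j$. It is therefore a factor of the Arnoux–Rauzy subshift of $(a_{m+1},a_{m+2},\dots)$, and $\psi_{a_1}\cdots\psi_{a_m}(v)$ is a factor of $Z$.

The lengths of the images of all letters tend to infinity, so every factor of $X_\tau$ lies in one of these words. Hence $X_\tau\subset Z$, and minimality gives equality. Since $Z$ contains no periodic word, the network has no periodic orbit. $\square$

For example, the sequence $(12\cdots n)^\infty$ gives the $n$-bonacci subshift. All orbits of the corresponding network have proportions $(\beta^{-1},\dots,\beta^{-n})$, where $\beta>1$ solves $\beta^n=\beta^{n-1}+\dots+1$. This number has degree $n$ over $\mathbb Q$ [8], so the $n$ proportions are rationally independent.

## 6. Open mathematical questions

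The bound $\lambda\le1/5$ comes from the estimate for (P2), and we do not claim that it is optimal. For which $\lambda$ does Theorem 4.1 a) hold?

Our proofs use the fact that all the maps $f_i$ are homotheties. We do not know whether Theorem 4.1 holds for three leaky integrators, or for unequal synapses.

For $n\ge4$, Theorem 5.1 shows that the proportions are not a function of the network alone, so our degree argument does not apply. Is every probability vector nevertheless realized by some orbit of some network?

## 7. Conclusions

Under the hypotheses of [5], analyticity and strong dissipation do not force periodic behavior. In the three-neuron family studied here, the networks without periodic orbits form a null set. They nevertheless realize every irrational vector of firing proportions, and they meet every path in the family along which the proportions change. The main features of the two-neuron staircase thus extend to three neurons, while independence from the initial state fails from four neurons on.

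## References

1. P. Arnoux, G. Rauzy, Représentation géométrique de suites de complexité $2n+1$, *Bull. Soc. Math. France* 119 (1991).
2. P. Arnoux, Š. Starosta, The Rauzy gasket, in *Further Developments in Fractals and Related Fields*, Birkhäuser, 2013.
3. Y. Bugeaud, J.-P. Conze, Calcul de la dynamique de transformations linéaires contractantes mod 1 et arbre de Farey, *Acta Arith.* 88 (1999).
4. J. Cassaigne, S. Labbé, J. Leroy, Almost everywhere balanced sequences of complexity $2n+1$, arXiv:2102.10093.
5. E. Catsigeras, Á. Rovella, R. Budelli, Contractive piecewise continuous maps modeling networks of inhibitory neurons, arXiv:0805.2695.
6. E. Catsigeras, P. Guiraud, A. Meyroneinc, Complexity of injective piecewise contracting interval maps, arXiv:1702.03599.
7. X. Droubay, J. Justin, G. Pirillo, Episturmian words and some constructions of de Luca and Rauzy, *Theoret. Comput. Sci.* 255 (2001).
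8. A. Brauer, On algebraic equations with all but one root in the interior of the unit circle, *Math. Nachr.* 4 (1951).
9. J. P. Gaivão, B. Pires, Multi-dimensional piecewise contractions are asymptotically periodic, arXiv:2405.08444.
10. J. P. Gaivão, B. Pires, Multidimensional contracted rotations, arXiv:2509.17639.
11. P. Guiraud, M. Hernández, A. Meyroneinc, A. Nogueira, Rotation number and dynamics of 3-interval piecewise $\lambda$-affine contractions, arXiv:2501.16263.
12. S. Jain, C. Liverani, Piecewise contractions, arXiv:2404.02371.
13. S. Janson, A. Öberg, A piecewise contractive dynamical system and election methods, arXiv:1709.06398.
14. J. Justin, G. Pirillo, On a characteristic property of Arnoux–Rauzy sequences, *Theor. Inform. Appl.* 36 (2002).
15. M. Laurent, A. Nogueira, Rotation number of contracted rotations, *J. Mod. Dyn.* 12 (2018).
16. R. Mirollo, S. Strogatz, Synchronization of pulse-coupled biological oscillators, *SIAM J. Appl. Math.* 50 (1990).
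17. B. Pires, Symbolic dynamics of piecewise contractions, *Nonlinearity* 32 (2019).
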